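# PAC Statistical Model Checking of Mean Payoff with Optimally Many Samples in Discrete- and Continuous-Time MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean payoff of a blackbox Markov decision process (MDP) can be estimated probably approximately correctly (PAC) from a lower bound on its transition probabilities alone. The known algorithm comes with no sample bound. Under the same assumption, we give an algorithm that stops almost surely, has *relative* error $\varepsilon$ with confidence $1-\delta$, and returns a near-optimal strategy. Let the MDP have $n$ states, $k$ actions per state and least transition probability $p$. If its probabilities are rational and $\varepsilon$ is below an explicit threshold, we use $O(kn^2\log(1/\delta)/(p\varepsilon^2))$ samples, plus a term independent of $\varepsilon$. This is optimal, and methods built on a confidence set for each state-action pair can need $n$ times more. The algorithm is correct on all MDP, rational or not. Its worst-case leading term is $kn^2(n+\log(1/\delta))/(p\varepsilon^2)$, which is optimal for returning a positional strategy. The results extend to continuous-time MDP.

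## 1 Introduction

*Markov decision processes* (MDP) and their *continuous-time* counterparts (CTMDP) describe systems in which decisions interact with chance [18]. Their long-term performance is measured by the *mean payoff*, the average reward per unit of time. For a known model, the optimal mean payoff is found by linear programming. For a *blackbox* model, *statistical model checking* (SMC) draws samples and returns an interval that is *probably approximately correct* (PAC).

Agarwal, Guha, Křetínský and Muruganandham [1] gave such an algorithm whose only prior knowledge is a lower bound $p_{\min}$ on the transition probabilities. Their main theorem states that, if the algorithm stops, its interval is PAC for a given absolute error. It does not say how many samples suffice, or how many are necessary.

In this paper we give upper and lower bounds that agree up to constant factors. The difficulty is that small errors in $n$ states can add up. Each probability therefore seems to be needed to precision $\varepsilon/n$, at a total cost cubic in $n$. We show that this cost is unavoidable for the customary approach, but can be avoided on every rational model once $\varepsilon$ is small.

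*Our contribution* is the following.

- We strengthen the theorem of [1], under the same assumptions, to almost-sure termination, relative error and a certified strategy (Sec. 4). We do the same for CTMDP, with no bounds on the rates (Sec. 5).
- On rational models, the leading term of our sample bound is $kn^2\log(1/\delta)/(p\varepsilon^2)$. On arbitrary models it is $kn^2(n+\log(1/\delta))/(p\varepsilon^2)$.
- The first bound is optimal even for estimating only the value. The second is optimal for returning a positional strategy. Methods based on confidence sets for state-action pairs lose a factor $n$ against the first (Sec. 6).

#### Related work

Using $p_{\min}$ in SMC goes back to Daca et al. [10] for Markov chains, and was developed for reachability in MDP and games in [3]. The estimates were sharpened in [16]. Kueffner et al. [14] observed that fixed-time confidence intervals do not justify adaptive stopping, and gave an anytime-valid method for known graphs. These MDP methods, like [1], optimize over a product of confidence sets. Our proofs do not depend on the theorem of [1].

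In reinforcement learning, Zurek and Chen obtained $\tilde O(kn(B+H)/\varepsilon^2)$ samples for absolute error [20], and recently a constant-factor optimal bound for weakly communicating MDP [21]. Here $B$ is a transient time and $H$ is the span of the bias. Such bounds are better than ours when these parameters are small, but the parameters can be $p^{-\Omega(n)}$.

We borrow several ideas:

- Multiplicative robustness of long-run values is due to [17, 19, 7].
- Estimation from a gamma-distributed waiting time is Huber's [12].
- Recognizing a rational parameter from samples goes back to Cover [9].
- Measuring summands at random precisions is the precision sampling of [2].
- Measuring errors against one fixed value function follows [4].
- For bandits, the factor $\log k$ was removed by a different method in [11].
- Our lower bounds use the change-of-measure technique of [15, 13].

## 2 Preliminaries

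**Definition 1 (MDP and CTMDP).** A *CTMDP* has a finite set of states with an initial state $s_0$, finite non-empty action sets $\mathsf{Av}(s)$, rewards $r(s)\ge0$, and rates $R(s,a,t)\ge0$ with $\lambda(s,a)=\sum_tR(s,a,t)>0$. After $a$ is chosen in $s$, the process waits for an exponential time of rate $\lambda(s,a)$. Independently, it moves to $t$ with probability $R(s,a,t)/\lambda(s,a)$. An *MDP* has the same data with $\lambda\equiv1$, and each step takes unit time.

A *pair* is $(s,a)$ with $a\in\mathsf{Av}(s)$. A *transition* is a triple with positive rate, and the transitions form the *graph*. We discard unreachable states. There are $n$ states, at most $k$ actions per state, and $m\le kn$ pairs. The least probability of a transition is $p$. A model has *height at most $D$* if every positive $R(s,a,t)$ is a ratio of two integers in $\{1,\dots,D\}$.

*Mean payoff.* A *strategy* $\sigma$ chooses one action in each state. Such positional strategies suffice for optimality [18]. We write $v^\sigma$ for the expected long-run reward per unit of time from $s_0$, and $v=\max_\sigma v^\sigma$. An MDP has the same values as the CTMDP with the same $R$.

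*Discounting.* Let $Q^\sigma$ be the generator of the chain under $\sigma$. For $\alpha>0$ put $V^\sigma_\alpha=(I-Q^\sigma/\alpha)^{-1}r$ and $V_\alpha=\max_\sigma V^\sigma_\alpha$. We use three standard facts [18, 5].

- As $\alpha\to0$, we have $V^\sigma_\alpha(s_0)\to v^\sigma$.
- The *residual*
$$A(s,a)=r(s)-V_\alpha(s)+\alpha^{-1}\sum_tR(s,a,t)\big(V_\alpha(t)-V_\alpha(s)\big)\tag{1}$$
is never positive. It vanishes on the pairs of every strategy with $V^\sigma_\alpha=V_\alpha$, and such a strategy exists.
- Some strategy, called *Blackwell optimal*, has this property for all sufficiently small $\alpha$.

**Definition 2 (Blackbox [1]).** The algorithm knows $s_0$ and a number $0<p_{\min}\le p$. It sees the identity, reward and actions of every state it encounters. For any such state and action it may draw a *sample*, consisting of a successor and, in a CTMDP, the waiting time.

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$, $\delta_0=\delta/10$ and $\Lambda=\ln(1/\delta_0)$.

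## 3 Overview of Our Approach

### 3.1 Naïve solution

One can learn the graph, estimate every transition to relative precision $\Theta(\varepsilon/n)$, and apply a robustness theorem [19]. With multiplicative Chernoff bounds, the estimation takes $O(kn^3\log(m/\delta)/(p\varepsilon^2))$ samples. This has two drawbacks.

- *(D1: full precision everywhere.)* Every pair is measured to precision $\varepsilon/n$.
- *(D2: full confidence everywhere.)* Every pair pays for a union bound over all transitions.

### 3.2 Improved solution

To remove (D1), we round coarse estimates to nearby fractions and *check* the resulting guess. A guess can misjudge the value only if its errors along some strategy sum to $\Omega(\varepsilon)$. Then either a few errors are large, and coarse measurements reveal them, or many are small, and precise measurements of a few random pairs reveal them. Giving each pair a random precision covers all cases at an average cost of order $n/\varepsilon^2$ per pair, rather than $n^2/\varepsilon^2$.

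If the guess is rejected, we learn the model while avoiding (D2). We allow some estimates to be poor, repeatedly solve the estimated model, and refine only the pairs used by its optimal strategy. A poor estimate is corrected when it is used, so it cannot mislead many rounds.

Both parts measure errors in the following way.

**Definition 3 (Discrepancy).** For rates $R$ with optimal values $V_\alpha$, let
$$w_\alpha(s,a)=\alpha^{-1}\sum_tR(s,a,t)\,|V_\alpha(t)-V_\alpha(s)|.$$
Let $c_\alpha(s,a,t)$ be the fraction of this sum contributed by $t$, or $0$ if the sum vanishes. For rates $R'$ on the same graph, the *discrepancy of $R'$ from $R$* is
$$x_\alpha(s,a)=\sum_tc_\alpha(s,a,t)\left|\frac{R'(s,a,t)}{R(s,a,t)}-1\right|.$$
We write $c$ and $x$ for the limits as $\alpha\to0$.

The limits exist because, by Blackwell optimality, each $c_\alpha(s,a,t)$ is a bounded rational function of $\alpha$ near $0$. For rational data, they and a Blackwell optimal strategy can be computed by solving the model over the ordered field of rational functions in $\alpha$ [6].

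## 4 Algorithm for Discrete-Time MDP

We first give the outline, then the components, and finally the guarantees. All proofs are in the appendix.

> **Algorithm 1.** Input: a blackbox model, $\varepsilon$, $\delta$, $p_{\min}$.
>
> 1. Learn the graph by EXPLORE. This determines $n,m,k$.
> 2. Let $D_0$ be the largest integer with $D_0^4\ln(2m)\le n/\varepsilon^2$. If $D_0=0$, go to line 5.
> 3. Obtain rates $\tilde R$ from GUESS. Compute their value $\tilde v$ and a Blackwell optimal strategy $\tilde\sigma$.
> 4. If CHECK accepts, return $L=(1-\varepsilon/4)\tilde v$ and $\sigma=\tilde\sigma$.
> 5. Return the pair $(L,\sigma)$ computed by REFINE.
>
> The reported interval is $[L,(1+\varepsilon)L]$.

Estimated and guessed rates need not sum to one. We always solve such a model as a CTMDP.

*Exploration.* EXPLORE processes the pairs of the discovered states one at a time. It samples the $i$-th pair at least once, and continues until the number of samples reaches
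$$N_{i,j}=\left\lceil p_{\min}^{-1}\ln\big(2i^2(j+1)^3/\delta_0\big)\right\rceil,$$
where $j$ is the number of distinct successors seen so far.

**Lemma 1.** *EXPLORE uses $O(m\log(m/\delta)/p_{\min})$ samples and finds the whole graph with probability at least $1-\delta_0$.*

Later steps use new samples and ignore transitions outside the learnt graph. The remaining lemmas assume that this graph is correct.

*Estimating transitions.* We attach an independent exponential delay of rate $1$ to each sample, and place the samples of each pair consecutively on a time axis. The *gaps* of a transition $(s,a,t)$ are the times between successive occurrences of $t$ on this axis, starting from time $0$.

The call ESTIMATE$(s,a,K)$ consumes the next $K$ unused gaps of each transition of $(s,a)$, drawing samples as needed. For each transition it returns $K$ divided by the sum of these gaps. We say that the call has *cost* $K$.

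**Lemma 2.** *Given the results of earlier calls, ESTIMATE returns $R(s,a,t)K/\Gamma_t$, where the $\Gamma_t$ are independent $\mathrm{Gamma}(K,1)$ variables. With probability at least $1-\delta_0$, every sequence of calls of total cost $C$ uses $O((C+m\log(m/\delta))/p)$ samples.*

*Guessing the model.* GUESS calls ESTIMATE on every pair with $K=\lceil2^{10}D_0^4\ln(2mn/\delta_0)\rceil$. It rounds each estimate to the fraction of height at most $D_0$ that is nearest on the logarithmic scale. The next lemma says what must be checked about this guess.

**Lemma 3.** *Let $x$ be the discrepancy of the true rates from $\tilde R$. Suppose that*
$$\sum_sx(s,\sigma(s))\le\varepsilon/16\quad\text{for every strategy }\sigma.\tag{2}$$
*Then $(1-\varepsilon/4)\tilde v\le v^{\tilde\sigma}\le v\le(1+\varepsilon/4)\tilde v$.*

*Checking the guess.* Put $\theta=\varepsilon/64$. CHECK runs $\lceil4\Lambda\rceil$ independent rounds and accepts if more than half of them pass. A round does the following for each pair $(s,a)$.

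1. Draw $u$ uniformly from $\{1,\dots,n\}$, and set the threshold $\tau=u\theta/n$.
2. For $i=1,2,\dots$, call ESTIMATE$(s,a,\lceil2^{i+9}/\tau^2\rceil)$. Stop when the discrepancy of the new estimate from $\tilde R$ at $(s,a)$ is at most $\tau/2$. The pair is then *cleared*.

The round passes if it clears all pairs. It is aborted, and fails, if its cost would exceed $2^{16}mn/\theta^2$.

**Lemma 4.** *CHECK has cost $O(mn\Lambda/\varepsilon^2)$. If $\tilde R=R$, it accepts with probability at least $1-\delta_0$. If (2) fails, it accepts with probability at most $\delta_0$.*

*Refining on demand.* Put
$$K_*=\left\lceil10^8\,n\big((n+\Lambda)/\varepsilon^2+n\ln k\big)\right\rceil.$$
A pair is at *level* $j$ when REFINE has consumed $jK_*$ gaps of each of its transitions. The current estimate of a transition is then $jK_*$ divided by the sum of these gaps. REFINE has three steps.

1. Bring every pair to level $1$.
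2. For $i=1,\dots,k$, compute a mean-payoff optimal strategy $\sigma_i$ of the current estimated model. Raise each of its $n$ pairs by one level.
3. Draw $\lceil\log_2(1/\delta_0)\rceil$ candidates independently and uniformly from $\sigma_1,\dots,\sigma_k$. Evaluate them on a new model, obtained by calling ESTIMATE$(s,a,K_*)$ on every pair. Return the best candidate $\sigma$, with $L$ equal to $e^{-\varepsilon/16}$ times its estimated value.

**Lemma 5.** *REFINE has cost at most $3knK_*$. With probability at least $1-6\delta_0$, its output satisfies $L\le v^\sigma\le v\le(1+\varepsilon)L$.*

*Statistical guarantees.* Together these lemmas give our main result.

**Theorem 1.** *On every blackbox MDP, Algorithm 1 stops almost surely. With probability at least $1-\delta$, its output satisfies*
$$L\le v^\sigma\le v\le(1+\varepsilon)L,$$
*and it uses $O\big(N+m\log(m/\delta)/p_{\min}\big)$ samples, where $N$ is as follows.*

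*(i) If the MDP has height at most $D$ and $\varepsilon\le D^{-2}\sqrt{n/\ln(2m)}$, then*
$$N=\frac{mn\log(1/\delta)}{p\,\varepsilon^2}.$$

*(ii) For every MDP, one can take*
$$N=\frac{kn^2(n+\log(1/\delta))}{p\,\varepsilon^2}+\frac{kn^3\log k}{p}.$$

*All implied constants are absolute.*

The algorithm is not given $D$, and is not told whether the MDP is rational. Every rational MDP falls under (i) for all sufficiently small $\varepsilon$. A pessimistic $p_{\min}$ affects only the term independent of $\varepsilon$. For rewards in $[0,1]$ the interval has width at most $\varepsilon$, which recovers the guarantee of [1].

*Anytime algorithm.* Run Algorithm 1 with parameters $2^{-i}$ and $\delta/(2i^2)$ for $i=1,2,\dots$. With probability at least $1-\delta$, all reported intervals are correct and their widths tend to zero.

## 5 Algorithm for Continuous-Time MDP

In [1], rates and probabilities are estimated separately and then combined. Our estimator already works on a time axis, so one change suffices: we replace the artificial delays by the observed waiting times. The ratio of an estimate to the true rate is still $K/\Gamma$, whose distribution does not depend on the model.

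**Theorem 2.** *With this change, Lemmas 1–5 and Theorem 1 hold for every blackbox CTMDP.*

Here $p$ and $p_{\min}$ refer to the jump probabilities, and the height refers to the rates. In particular, bound (ii) does not depend on the exit rates, however far apart they are.

## 6 Lower Bounds

The lower bounds hold for an easier task, with a known graph, rewards in $\{0,1\}$ and absolute error. Let $n=3\ell$, $p\le1/4$, $\varepsilon\le1/3200$ and $\delta\le1/40$.

*The models.* The MDP $\mathcal M_0$ has states $1,\dots,n$, each with $k$ actions, and initial state $1$. States above $2\ell$ have reward $1$, and the others have reward $0$. Every action in $i$ moves to each existing neighbour $i\pm1$ with probability $p$, and otherwise stays in $i$.

Call $i$ a *middle* state if $\ell<i\le2\ell$, and put $\beta=160\varepsilon/\ell$. To *tilt* a pair of a middle state is to raise its probability of moving up to $pe^\beta$, at the expense of its self-loop. Let $\mathcal F$ consist of the MDP obtained by tilting any set of these pairs. All transition probabilities in $\mathcal F$ are at least $p$.

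*The algorithms.* An algorithm is *sound* if it returns only intervals of width at most $\varepsilon$ and, on each model in $\mathcal F$, stops with an incorrect output with probability at most $\delta$. It *uses $T$ samples* on a model if it stops within $T$ samples with probability at least $1-\delta$.

It is *rectangular* if it also outputs a set of distributions for each pair, and its interval contains the value of every model in $\mathcal F$ whose distributions lie in these sets. Its output also counts as incorrect if some set misses the true distribution. This is the scheme followed in [1, 3, 14, 16].

**Theorem 3.** *Consider a sound algorithm.*

*(a) If it uses $T$ samples on $\mathcal M_0$, then $T=\Omega(kn^2\log(1/\delta)/(p\varepsilon^2))$.*

*(b) If it is rectangular and uses $T$ samples on $\mathcal M_0$, then $T=\Omega(kn^3\log(1/\delta)/(p\varepsilon^2))$.*

*(c) Let $k\ge2$, and let a correct output include a positional strategy $\sigma$ with $v^\sigma\ge v-\varepsilon$. If the algorithm uses $T$ samples on every model in $\mathcal F$, then $T=\Omega(kn^2(n+\log(1/\delta))/(p\varepsilon^2))$.*

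When $1/p$ is an integer, $\mathcal M_0$ has height at most $1/p$. For $p_{\min}=p$, the exploration term in Theorem 1 is dominated by $N$. So bound (i) is optimal up to a constant, and it beats every rectangular algorithm on $\mathcal M_0$ by a factor $\Omega(n)$. Bound (ii) is optimal up to a constant for returning a strategy when $\varepsilon\le1/\sqrt{\ln k}$. The same conclusions hold for CTMDP, since waiting times of rate $1$ carry no information.

## 7 Conclusion

We have strengthened PAC statistical model checking of mean payoff to relative error and certified strategies, with matching sample bounds in two regimes. On rational models, checking a guess at random precisions saves a factor $n$ over the customary approach.

One case remains open. For the value alone, on models of unrestricted height and with $\log(1/\delta)\ll n$, the worst-case complexity lies between Theorem 3(a) and Theorem 1(ii). On the practical side, our constants are large and the algorithm has not been implemented. Unlike [1], it explores all reachable states. Its sample bounds also rely on sampling from any discovered state, as Definition 2 permits.

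# Appendix

The proofs cover MDP and CTMDP together.

## A Exploration and Estimation

**Proof of Lemma 1.** Suppose sampling of the $i$-th pair stops with $j$ successors although there are more. Fix $j+1$ of its successors in advance. The first $N_{i,j}$ samples must miss one of them, which has probability at most
$$(j+1)e^{-p_{\min}N_{i,j}}\le\frac{\delta_0}{2i^2(j+1)^2}.$$
The sum over $i,j\ge1$ is below $\delta_0$. The sample bound follows from $i\le m$ and $j\le n\le m$. ∎

**Proof of Lemma 2.** The samples of $(s,a)$ form a Poisson process of rate $\lambda(s,a)$, independently marked by successors. By thinning, the successors occur according to independent Poisson processes of rates $R(s,a,t)$. Hence all gaps are independent exponential variables. The algorithm's choices do not depend on unused gaps, which gives the first claim.

By the Chernoff bound, $\lceil2h/p\rceil$ samples contain a given successor fewer than $h$ times with probability at most $e^{-h/4}$. Sum this over the at most $mn$ transitions and all $h\ge h_0=\lceil4\ln(5mn/\delta_0)\rceil$. The total is at most $\delta_0$. Outside this event, calls of total cost $h$ on one pair use at most $3(h+h_0)/p$ samples. ∎

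We also need concentration for polynomials in the estimates.

**Lemma 6.** *Let $f$ be a polynomial with nonnegative coefficients whose monomials are products of at most $d\ge1$ distinct variables. Let $\hat R_e=R_eK_e/\Gamma_e$, where $R_e>0$, the $K_e\ge K$ are integers, and the $\Gamma_e\sim\mathrm{Gamma}(K_e,1)$ are independent. For $0<\eta\le1$, we have $e^{-\eta}f(R)\le f(\hat R)\le e^\eta f(R)$, except with probability at most $2e^{-K\eta^2/(16d)}$.*

*Proof.* Let $q=\lfloor K\eta/(4d)\rfloor$. The claim is trivial if $f=0$ or $q=0$. Otherwise $K\eta/(8d)\le q\le K/4$. The variable $Y_e=K_e/\Gamma_e$ satisfies
$$\mathbb EY_e^{q}=\prod_{i=1}^q(1-i/K_e)^{-1},\qquad \mathbb EY_e^{-q}=\prod_{i=0}^{q-1}(1+i/K_e).$$
Both are at most $e^{2q^2/K}$.

The ratio $Z=f(\hat R)/f(R)$ is a convex combination of products of at most $d$ distinct $Y_e$. The functions $y^q$ and $y^{-q}$ are convex, so $\mathbb EZ^{\pm q}\le e^{2dq^2/K}\le e^{q\eta/2}$. Markov's inequality bounds each tail by $e^{-q\eta/2}$. ∎

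## B Robustness

Fix $\alpha$. Let $G^\sigma(s)$ be the $(s_0,s)$ entry of the stochastic matrix $(I-Q^\sigma/\alpha)^{-1}$. For all functions $\rho,\varphi$ on states, this definition gives
$$\sum_sG^\sigma(s)\Big[\rho(s)-\varphi(s)+\alpha^{-1}\sum_tR(s,\sigma(s),t)(\varphi(t)-\varphi(s))\Big]=\sum_sG^\sigma(s)\rho(s)-\varphi(s_0).\tag{3}$$

The next lemma bounds the influence of a single state. Its proof uses the truncation familiar from bounds on martingale local times.

**Lemma 7.** *Let $V=V_\alpha$ and $w=w_\alpha$ belong to rates $R$, and let $x=x_\alpha$ be the discrepancy of $R'$ from $R$. Suppose $X=\sum_sx(s,\sigma(s))\le1/8$, and let $G'$ be $G^\sigma$ computed with $R'$. Then $G'(s)\,w(s,\sigma(s))\le4V(s_0)$ for every $s$.*

*Proof.* We omit the action $\sigma(s)$ from the notation. Let $A'$ be expression (1) with the same $V$ but with rates $R'$. Then
$$|A'(s)-A(s)|\le w(s)x(s),\qquad\text{so}\qquad A'(s)\le w(s)x(s).\tag{4}$$
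Put $E=\sum_uG'(u)w(u)x(u)$.

Fix $s$. Let $B(u)$ be the bracket in (3) at state $u$, for the rates $R'$ and the functions
$$\varphi=\min\{V,V(s)\},\qquad\rho=\min\{r,V(s)\}.$$
If $V(u)\ge V(s)$, then $B(u)\le0$. Otherwise $B(u)\le A'(u)$. In both cases $B(u)\le w(u)x(u)$. Since $\rho\ge0$, identity (3) gives $\sum_uG'(u)B(u)\ge-V(s_0)$. Therefore
$$-G'(s)B(s)\le V(s_0)+E.$$

Write $A'(s)$ as the sum of $r(s)-V(s)$ and the terms $\alpha^{-1}R'(s,t)(V(t)-V(s))$. The negative summands add up to $B(s)$. By (4), the positive ones add up to at most $w(s)x(s)-B(s)$. Hence
$$w(s)-w(s)x(s)\le\alpha^{-1}\sum_tR'(s,t)|V(t)-V(s)|\le w(s)x(s)-2B(s).$$
As $x(s)\le1/8$, we obtain $G'(s)w(s)\le\frac83(V(s_0)+E)$.

Multiply by $x(s)$ and sum over $s$. This gives $E\le\frac13(V(s_0)+E)$, so $E\le V(s_0)/2$ and the claim follows. ∎

**Proof of Lemma 3.** Use the notation above with $\tilde R$ as the reference rates and the true rates as $R'$. By (2), $X_\alpha=\sum_sx_\alpha(s,\sigma(s))\le1/8$ for all small $\alpha$.

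By (3), the true discounted value of $\sigma$ equals $V(s_0)+\sum_sG'(s)A'(s)$. By (4) and Lemma 7, this is within $4X_\alpha V(s_0)$ of $V(s_0)+\sum_sG'(s)A(s)$. The last sum is nonpositive for every $\sigma$, and it vanishes for $\tilde\sigma$ when $\alpha$ is small. Now let $\alpha\to0$. ∎

## C Proof of Lemma 4

The cost bound is enforced by the algorithm. Consider one call with parameter $K\ge8$. Let $x$ and $\hat x$ be the discrepancies of the true and the estimated rates from $\tilde R$ at that pair. We have
$$\mathbb E(K/\Gamma-1)^2=\frac{K+2}{(K-1)(K-2)}\le\frac2K.$$
Also $|\hat x-x|\le\sum_tc_t(R_t/\tilde R_t)\,|K/\Gamma_t-1|$, and $\sum_tc_tR_t/\tilde R_t\le1+x$. Minkowski's inequality gives
$$\mathbb E(\hat x-x)^2\le2(1+x)^2/K.\tag{5}$$

*A correct guess.* Here $x=0$. By (5), an attempt fails to clear the pair with probability at most $8/(K\tau^2)\le1/128$. Given $\tau$, the expected cost of clearing it is at most
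$$\sum_{i\ge1}2^{i+10}\tau^{-2}\,128^{1-i}\le2^{12}\tau^{-2}.$$
Moreover $\mathbb E\tau^{-2}=(n/\theta^2)\sum_{u\le n}u^{-2}\le2n/\theta^2$. Without abortion, a round thus has expected cost at most $2^{13}mn/\theta^2$. By Markov's inequality it passes with probability at least $7/8$.

*A guess violating (2).* Take $\sigma$ with $\sum_sx_s>4\theta$, where $x_s=x(s,\sigma(s))$. Regard the thresholds $\tau_s$ of these pairs as drawn in advance.

If some $x_s\ge\theta$, then $\tau_s\le x_s$ surely. Otherwise $\mathbb P[\tau_s\le x_s]\ge x_s/\theta-1/n$ for each $s$, and these probabilities sum to at least $3$. By independence, some pair has $\tau\le x$, except with probability $e^{-3}<1/16$.

For such a pair, (5) bounds the probability that attempt $i$ clears it by
$$\frac{8(1+x)^2}{Kx^2}\le\frac{32}{K\tau^2}\le2^{-i-4}.$$
These bounds sum to $1/16$. So the round passes with probability at most $1/8$.

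In both cases, Hoeffding's inequality bounds the error probability of the majority vote by $e^{-8\Lambda(3/8)^2}\le\delta_0$. ∎

## D Proof of Lemma 5

Write $K=K_*$. The cost is $(2m+kn)K\le3knK$. For the analysis, define the estimates of all transitions at all levels $1,\dots,k$ in advance from their gaps. Step 2 solves models at these levels only.

*Forests.* A *forest* of $\sigma$ is a set of its transitions with no cycle or self-loop, and with at most one transition leaving each state. Its weight is the product of its rates. Let $F_h(t)$ be the total weight of the forests with $h$ transitions in which the path from $s_0$ ends in $t$. The matrix-forest theorem [8] states that
$$G^\sigma(t)=\frac{\sum_{h<n}\alpha^{-h}F_h(t)}{\sum_{t'}\sum_{h<n}\alpha^{-h}F_h(t')}.\tag{6}$$
Let $J$ be the largest size of a forest, which depends only on the graph and $\sigma$. Letting $\alpha\to0$ gives
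$$v^\sigma=\frac{\sum_tr(t)F_J(t)}{\sum_tF_J(t)}.\tag{7}$$

*Coarse accuracy.* Let $\hat R_j(e)$ be the estimate of transition $e$ at level $j$, and put $Z_j(e)=\min\{1,|R(e)/\hat R_j(e)-1|\}$. The Chernoff bounds for the gamma distribution give $\mathbb P[Z_j(e)\ge z]\le2e^{-jKz^2/4}$. Integrating this tail gives
$$\mathbb E\exp(jKZ_j(e)^2/8)\le3.\tag{8}$$

Each of the following events fails with probability at most $\delta_0$.

- **(E1)** All $Z_j(e)$ are at most $1/2$, and hence $|\hat R_j(e)/R(e)-1|\le2Z_j(e)$. The failure probability is at most $2mnk\,e^{-K/16}$.
- **(E2)** For every strategy $\sigma$, every assignment of levels to its pairs and every $\alpha$, the estimated model has $\frac12G^\sigma\le\hat G^\sigma\le2G^\sigma$. For this, apply Lemma 6 with $d=n$ and $\eta=1/3$ to each $F_h(t)$, and use (6). The failure probability is at most $2n^2k^{2n}e^{-K/(144n)}$.

*Errors along the rounds.* Fix $\alpha$, and let $\sigma^*$ be optimal for the true discounted model. With the weights $c_\alpha$ of the true model, put
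$$\xi_j(s,a)=\sum_tc_\alpha(s,a,t)Z_j(s,a,t),\qquad W(s,a)=\max\Big\{0,\max_{j\le k}\big(jK\xi_j(s,a)^2/8-j\big)\Big\}.$$
By convexity, (8) also holds for $\xi_j$. Thus $\mathbb Ee^{W(s,a)}\le1+3\sum_{j\ge1}e^{-j}\le3$. The variables $W(s,a)$ are independent. By Markov's inequality, the event
$$\mathcal E_\alpha:\qquad\sum_sW(s,\sigma^*(s))\le2n+\Lambda,\qquad\sum_{s,a}W(s,a)\le k(2n+\Lambda)$$
has probability at least $1-2\delta_0$.

Put $S=\sqrt{8n(2n+\Lambda)/K}$. Let $X_i(\sigma)=\sum_s\xi_j(s,\sigma(s))$, where each $j$ is the level of that pair at the start of round $i$. By the definition of $W$,
$$\xi_j(s,a)\le\sqrt{8/K}\,\big(1+\sqrt{W(s,a)/j}\big).$$
On $\mathcal E_\alpha$, the Cauchy–Schwarz inequality therefore gives $X_i(\sigma^*)\le2S$ for every $i$.

Let $\nu(s,a)$ count the rounds in which $\sigma_i$ uses $(s,a)$. These uses occur at levels $1,\dots,\nu(s,a)$, and $\sum\nu(s,a)=kn$. Applying Cauchy–Schwarz again,
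$$\sum_{i=1}^kX_i(\sigma_i)\le\sqrt{8/K}\sum_{s,a}\Big(\nu(s,a)+2\sqrt{\nu(s,a)W(s,a)}\Big)\le3kS.$$

*Most rounds give a good strategy.* Assume (E1), (E2) and $\mathcal E_\alpha$. Evaluate all discounted values at $s_0$, and let $\hat V_i^\sigma$ refer to the estimated model of round $i$.

Lemma 7 with $R'=R$ gives $G^\sigma(s)w_\alpha(s,\sigma(s))\le4V$. By (E1), replacing the true rates in (1) by estimates changes a residual by at most $2w_\alpha\xi_j$. So (3) and (E2) give
$$\Big|\hat V_i^\sigma-V-\sum_s\hat G^\sigma(s)A(s,\sigma(s))\Big|\le16VX_i(\sigma).$$
For $\sigma^*$ the sum vanishes. For $\sigma_i$ it is at most $\frac12(V^{\sigma_i}-V)$, by $A\le0$, (E2) and (3). Combining the two cases,
$$V-V^{\sigma_i}\le32V\big(X_i(\sigma^*)+X_i(\sigma_i)\big)+2\big(\max_\sigma\hat V_i^\sigma-\hat V_i^{\sigma_i}\big).\tag{9}$$
Averaged over $i$, the first term on the right is at most $160SV\le\varepsilon V/8$.

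The run of the algorithm does not depend on $\alpha$. By the reverse Fatou lemma, with probability at least $1-2\delta_0$, the event $\mathcal E_{1/h}$ holds for infinitely many integers $h$. Let $\alpha\to0$ along these values. The last term of (9) tends to zero, because $\sigma_i$ is mean-payoff optimal for its estimated model. Thus, with probability at least $1-4\delta_0$,
$$\frac1k\sum_{i=1}^k(v-v^{\sigma_i})\le\varepsilon v/8.$$
At least half of the rounds then have $v^{\sigma_i}\ge(1-\varepsilon/4)v$.

*Selection.* Except with probability $\delta_0$, one of these strategies is drawn as a candidate. The final estimates are independent of the candidates. For each candidate, apply Lemma 6 with $d=n$ and $\eta=\varepsilon/32$ to the numerator and denominator of (7). All estimated values are then within a factor $e^{\pm\varepsilon/16}$ of the true ones, except with probability
$$4\lceil\log_2(1/\delta_0)\rceil\,e^{-K\varepsilon^2/(2^{14}n)}\le\delta_0.$$
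Consequently $L\le v^\sigma$ and $v\le e^{\varepsilon/8}L/(1-\varepsilon/4)\le(1+\varepsilon)L$. ∎

## E Proof of Theorems 1 and 2

EXPLORE is finite, and the remaining steps have bounded cost. Each call to ESTIMATE waits only for transitions that have already been observed, so it ends almost surely. Hence the algorithm stops almost surely.

Exclude the failure events of Lemmas 1 and 2, which have total probability at most $2\delta_0$.

GUESS has cost $O(mn\Lambda/\varepsilon^2)$, by the choice of $D_0$ and because $\ln(2mn/\delta_0)\le2\ln(2m)+\Lambda$. In case (i) we have $D\le D_0$. Lemma 6 with $d=1$ then shows that, except with probability $\delta_0$, all estimates are within $1/(8D_0^2)$ of the true rates on the logarithmic scale. Distinct fractions of height at most $D_0$ are at distance at least $\ln(1+D_0^{-2})\ge1/(2D_0^2)$ on this scale. So $\tilde R=R$.

Given the guess, at most one of the two cases of Lemma 4 applies. Exclude its failure event and that of Lemma 5. Altogether we have excluded probability at most $10\delta_0=\delta$.

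If CHECK accepts, then (2) holds, and the output is correct by Lemma 3 and the inequality $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$. Otherwise it is correct by Lemma 5.

In case (i) CHECK accepts, so the total cost is $O(mn\Lambda/\varepsilon^2)$. In every case the total cost is $O(knK_*)$. Lemmas 1 and 2 turn these costs into the stated sample bounds. ∎

## F Proof of Theorem 3

*The effect of a tilt.* Fix a strategy. Let its probability of moving up from a middle state $i$ be $pe^{y_i}$ with $y_i\in[0,\beta]$, and put $y_i=0$ for the other states. The stationary distribution satisfies $\mu(j)\propto\exp(\sum_{i<j}y_i)$. Since $\beta\ell\le1/20$, we have $\mu(j)\ge e^{-1/20}/n$. For a middle state $i$,
$$\frac{\partial v^\sigma}{\partial y_i}=\mu(\{j>2\ell\})\,\mu(\{j\le i\})\ge\frac{e^{-1/10}}9>\frac1{10}.$$
So using tilted pairs in at least $\ell/16$ additional states raises the value by more than $\beta\ell/160=\varepsilon$.

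*The information in a sample.* A tilt changes two probabilities by $p(e^\beta-1)$, and both are at least $p$ before and after. The Kullback–Leibler divergence is at most the $\chi^2$-divergence, and hence at most
$$2p(e^\beta-1)^2\le\kappa:=3p\beta^2=\Theta(p\varepsilon^2/n^2).$$

Interrupt the algorithm after $T$ samples, and let $T(i,a)$ count the samples of $(i,a)$. Let $\mathbb P$ and $\mathbb P'$ be the laws of its run on two models that differ by tilting a set $\mathcal T$ of pairs. For every event $E$, the chain rule and the data-processing inequality give
$$\kappa\sum_{(i,a)\in\mathcal T}\mathbb E\,T(i,a)\ \ge\ \mathrm{KL}(\mathbb P\,\|\,\mathbb P')\ \ge\ \mathbb P[E]\ln\frac1{\mathbb P'[E]}-\ln2.\tag{10}$$

**(a)** In each middle state, tilt the action with the fewest expected samples on $\mathcal M_0$. These expectations sum to at most $T/k$.

Let $E$ be the event that the algorithm stops within $T$ samples with an interval containing the value of $\mathcal M_0$. It has probability at least $1-2\delta\ge0.95$ on $\mathcal M_0$. On the tilted model it has probability at most $\delta$, since the two values differ by more than $\varepsilon$. By (10), $T\ge k\ln(1/\delta)/(2\kappa)$.

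**(b)** On $\mathcal M_0$, the algorithm stops correctly within $T$ samples with probability at least $0.95$. In that case, fewer than $\ell/16$ middle states have a pair whose set contains the tilted distribution. Otherwise the interval would contain two values more than $\varepsilon$ apart.

Let $E_{i,a}$ be the event of stopping within $T$ samples with a set for $(i,a)$ that omits the tilted distribution. Averaged over the $k\ell$ middle pairs, its probability on $\mathcal M_0$ is at least $0.95\cdot15/16>0.89$. When only $(i,a)$ is tilted, its probability is at most $\delta$. Summing (10) over these pairs gives
$$\kappa T\ge k\ell\,\big(0.89\ln(1/\delta)-\ln2\big)\ge k\ell\ln(1/\delta)/2.$$

**(c)** By (a), it suffices to show that $T>k\ell/(16\kappa)$. Suppose otherwise, and let an interrupted run return an arbitrary strategy.

Choose the model at random. Independently for each middle state $i$, let $z_i=0$ with probability $1/2$. Otherwise let $z_i$ be a uniformly chosen action, and tilt $(i,z_i)$.

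Fix $i$, and let $\mathbb P_a$ be the law conditioned on $z_i=a$. Apply the first inequality of (10) conditionally on the other $z_j$, and then Pinsker's inequality. This gives
$$\mathbb P_a[\sigma(i)=a]\le\mathbb P_0[\sigma(i)=a]+\sqrt{\kappa\,\mathbb E_0T(i,a)/2}.$$
We have $\mathbb E_0T(i,a)\le2\,\mathbb E\,T(i,a)$, and the unconditional expectations sum to at most $T$. By concavity, the average of the left side over all $i$ and $a$ is at most
$$1/k+\sqrt{\kappa T/(k\ell)}\le3/4.$$

So $\sigma$ misses at least $\ell/8$ tilted pairs in expectation. It never misses more than $\ell$, and hence misses at least $\ell/16$ with probability at least $1/16$. In that case $v-v^\sigma>\varepsilon$. But the probability of an incorrect or interrupted run is at most $2\delta\le1/20$, a contradiction. ∎
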